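# THE PRICE OF DIVERSITY IN RLVR: FROM TABULAR COLLAPSE TO A NEARLY TIGHT BUDGET FOR TAME NETWORKS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Reinforcement Learning with Verifiable Rewards (RLVR) loses alternative correct solutions, and finite-sample gradient noise has been proposed as the cause. We determine what it costs to resist this noise. We consider finitely many prompts and responses, and policies that are definable in an o-minimal structure and satisfy a non-degeneracy condition. Standard transformers with a trainable output bias qualify.

Let $\lambda$ be the probability that a group of correct responses receives nonzero advantages. It is positive for REINFORCE, and for GRPO with independent verifier noise. For constant learning rate $\eta\le1$ and batch size $B$, we prove that the expected response diversity, summed over $N$ steps, is at most

$$C_\varepsilon (NB)^{\varepsilon}\,\frac{B}{\lambda\eta}\Big(\frac1\eta+\text{expected total error}+\text{expected total intervention}\Big).$$

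An intervention is any bounded modification of the update, such as regularization or replay. The bound holds for plain stochastic gradients while the scores stay bounded. For clipped or normalized gradients it needs no score bound, provided the advantages of correct groups are centered and symmetric. The constant depends on the architecture and is not explicit, but the exponents are universal, and each of the three terms is attained. For GRPO with an exact verifier, where $\lambda=0$, we construct a policy whose error vanishes while its diversity stays bounded away from zero.

## 1 INTRODUCTION

A binary verifier does not distinguish between correct solutions, yet RLVR steadily discards most of them. Anonymous (2027) document this loss at the level of semantic reasoning modes and attribute it to finite-sample estimation of the policy gradient. They prove that a tabular policy, trained on one prompt with Robbins–Monro step sizes, converges to a single correct response. They then propose SCARS, which spends part of the rollout budget on neglected modes.

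The tabular theorem does not settle the proposed explanation. In that model the exact gradient also concentrates the policy, so sampling is not isolated as the cause. Moreover, the proof depends on each response having its own logit, and the conclusion can fail once a parameter is shared (Remark 1). The theorem also gives no indication of how strong a remedy must be. We therefore ask:

*How much must be paid, in errors or in intervention, to keep a neural policy diverse under finite sampling?*

The answer depends on how the update treats groups in which every response is correct. If such groups still move the parameters, they inject noise that carries no information about reward. We show that no architecture in a broad class can absorb this noise for free. Up to constants and subpolynomial factors, a unit of diversity costs $\lambda\eta/B$ units of error or intervention at every step. Training need not converge or succeed for this to hold, and the network need not be smooth, wide or generic.

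Our contributions are:

- **A diversity budget.** For tame, responsive policies and the two families of optimizers in Section 3.2, we bound cumulative diversity by cumulative error and intervention (Theorem 1). The bound also controls semantic entropy under every clustering of responses.
- **Matching examples.** Each term of the budget is attained. In particular, replay achieves the best possible exchange rate in a two-response model, up to constants and subpolynomial factors (Theorem 2).
- **A converse.** Among advantage rules that penalize failures, a budget valid for all these architectures exists exactly when $\lambda>0$. None exists for the exact gradient (Theorem 3).

## 2 RELATED WORK

**Diversity collapse in RLVR.** Dang et al. (2025) prove collapse for REINFORCE and GRPO in a softmax bandit. Sinha et al. (2026), Lochab et al. (2026) and d'Aliberti et al. (2026) analyze the rich-get-richer drift of categorical logits. Ruiz Luyten & van der Schaar (2026) and Rad et al. (2026) model finite sampling as Wright–Fisher noise on the simplex. A related resampling effect drives model collapse (Shumailov et al., 2024).

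For neural policies, Huang et al. (2026) derive concentration on one kernel-defined strategy under a separation of time scales. Wang et al. (2026) connect collapse to a low signal-to-noise ratio and observe that uninformative updates produce a random walk. Chung et al. (2021) show that baselines affect the limiting policy, and Li et al. (2026) use replay to preserve modes. We prove a finite-time inequality for the discrete algorithm that puts a price on arbitrary bounded remedies.

**Tame geometry in learning.** O-minimal structures are a standard setting for nonsmooth optimization (Davis et al., 2020; Bolte & Pauwels, 2021; Lai & Song, 2025; Chzhen & Schechtman, 2026). That literature mainly studies descent, whereas we need the second-order effect of mean-zero noise. Our argument follows the idea behind Tanaka's (1963) local-time formula. Its geometric inputs come from Gromov (1987) and Kurdyka & Parusiński (2006), in the uniform form stated by Parusiński & Rainer (2023). The calculus of differences of convex functions is due to Hartman (1959) and Veselý & Zajíček (1989).

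## 3 WHAT DOES IT COST TO STAY DIVERSE DURING RLVR

### 3.1 Policies and diversity

Prompts are drawn from a distribution $\mu$ on a finite set $\mathcal X$. Each prompt has a finite set $\mathcal Y(x)$ of at least two responses, with correctness labels $r(x,y)\in\{0,1\}$. The policy $\pi_\theta(y\mid x)>0$ has parameters $\theta\in\mathbb R^d$. Its error and diversity are

$$e(\theta)=\Pr\big(r(x,Y)=0\big),\qquad D(\theta)=\sum_x\mu(x)D_x(\theta),\qquad D_x(\theta)=1-\sum_y\pi_\theta(y\mid x)^2 .$$

Thus $D$ is the probability that two independent responses to the same prompt differ.

Fix any partition of the responses into semantic classes. Let $H^+(\theta)$ be the entropy of the class of a response conditioned on its being correct, averaged over prompts. Prompts without a correct response contribute zero. This is the population version of the metric of Anonymous (2027).

Throughout, *definable* refers to one fixed o-minimal structure on the real field (van den Dries, 1998).

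**Assumption 1 (tame policy).** Each map $\theta\mapsto\log\pi_\theta(y\mid x)$ is definable and locally Lipschitz. The score $s_\theta(x,y)\in\mathbb R^d$ is definable in $\theta$ and has mean zero under $\pi_\theta(\cdot\mid x)$. Along every Lipschitz curve, $\frac{d}{dt}\log\pi_{\theta(t)}(y\mid x)=s_{\theta(t)}(x,y)\cdot\theta'(t)$ almost everywhere.

For a definable $C^1$ network, the score is the usual gradient. For ReLU networks, backpropagation provides such a score (Bolte & Pauwels, 2021). Softmax attention, stabilized normalization layers, ReLU, SiLU and GELU are definable in a common structure (Wilkie, 1996; Speissegger, 1999).

**Assumption 2 (responsive policy).** There is $\gamma\in(0,1]$ such that, for every $\theta$, every $x$ and every most likely response $y^*$, some $y'$ satisfies

$$\pi_\theta(y'\mid x)\ge\gamma D_x(\theta),\qquad |s_\theta(x,y')-s_\theta(x,y^*)|\ge\gamma .$$

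This excludes randomness that training cannot reach, such as a frozen coin flip. Every autoregressive softmax network with a trainable output bias is responsive (Proposition 1).

### 3.2 Finite-sample updates

A group consists of one prompt and $G$ independent on-policy responses. An *advantage rule* draws weights $A\in[-a,a]^G$ from a law that depends only on the correctness labels of the group. Here $a\ge2$, and any verifier noise is part of the rule. Let $A^\circ$ have the law used when all responses are correct, and set

$$\lambda=\Pr(A^\circ\ne0).$$

By enlarging $a$, we assume that $\Pr(\max_i|A^\circ_i|\ge1/a)\ge\lambda/a$. The main examples are as follows.

- REINFORCE, with no baseline or a fixed baseline below one, has $\lambda=1$.
- GRPO whose verifier flips labels independently with probability $q$ has $\lambda=1-q^G-(1-q)^G$. The same $a=\max(2,\sqrt G)$ works for every $q$.
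- GRPO with an exact verifier has $\lambda=0$.

A micro-batch contains $m$ independent groups. Its gradient $g$ is the average of $A_i s_\theta(x,Y_i)$ over its $mG$ responses. Step $k$ draws $B$ independent micro-batches at $\theta_k$ and sets

$$\xi_k=\frac1B\sum_{i=1}^B\Phi_k\big(g_k^{(i)}\big)+u_k,\qquad v_{k+1}=\beta v_k+(1-\beta)\xi_k,\qquad\theta_{k+1}=\theta_k+\eta v_{k+1}, \tag{1}$$

where $v_0=0$, $\beta\in[0,1)$ and $\eta\in(0,1]$.

The *intervention* $u_k$ is any vector with $|u_k|\le a$. It may depend on the history, the current samples and additional randomness. It can represent a KL penalty, a semantic bonus, replay, or any other bounded change to the update.

We allow two families of optimizers.

- **Plain.** Here $\Phi_k(g)=g$, the advantage rule is arbitrary, and we put $\varphi=1$.
- **Normalized.** The map $\Phi_k$ is chosen before sampling. It is odd, $|\Phi_k|\le1$, and $\Phi_k(g)\cdot g\ge\varphi|g|\min(1,|g|)$ for a fixed $\varphi\in(0,1]$. In addition, $\sum_iA_i^\circ=0$, and $A^\circ$ has the same law as $-A^\circ$.

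The normalized family includes gradient clipping and rescaled sign descent. Clipping the whole batch is the case $B=1$. GRPO meets the condition on $A^\circ$ under i.i.d. symmetric additive reward noise, and under label flips when $G=2$ or $q=1/2$.

For $S\ge1$, call a stopping time $\tau\le\infty$ *$S$-admissible* if the optimizer is normalized, or if $\max_{x,y}|s_{\theta_k}(x,y)|\le S$ for all $k<\tau$. In the normalized case we may always take $S=1$ and $\tau=\infty$. Write $D_k=D(\theta_k)$ and $e_k=e(\theta_k)$.

### 3.3 The diversity budget

**Theorem 1 (diversity budget).** *Suppose Assumptions 1 and 2 hold and the optimizer is plain or normalized. For every $\varepsilon>0$ there is $C$ such that, for every $N\ge1$ and every $S$-admissible $\tau$,*

$$\lambda\,\mathbb E\sum_{k<N\wedge\tau}D_k\;\le\;C\,S^5(NB)^\varepsilon\,\frac B\eta\left(\frac1\eta+\mathbb E\sum_{k<N\wedge\tau}\big(e_k+|u_k|\big)\right). \tag{2}$$

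*The constant depends only on $\varepsilon$, the parameterized policy, and $G,m,a,\beta,\varphi$. It does not depend on $\mu$, the labels, $\theta_0$, $\lambda$, $\eta$, $B$ or the intervention.*

Suppose there is no intervention, and fix $S$, $\lambda>0$ and the hyperparameters. Then (2) says that, up to a factor $N^{o(1)}$, disagreements between two rollouts are no more frequent than mistakes. The budget also holds along individual runs.

**Corollary 1.** *In the setting of Theorem 1, let $\lambda>0$ and $\varepsilon\in(0,1)$.*

*(i) Let $\bar D$, $\bar H$ and $\bar q$ be the upper limits of the time averages of $D_k$, $H^+(\theta_k)$ and $e_k+|u_k|$. Almost surely on $\{\tau=\infty\}$,*

$$\bar D\le\frac{CS^5}{\lambda}\Big(\frac B\eta\Big)^{1+\varepsilon}\bar q^{\,1-\varepsilon},\qquad \bar H\le C(\bar D+\bar q)^{1-\varepsilon}.$$

*(ii) Let $S_N=1\vee\max_{k<N,x,y}|s_{\theta_k}(x,y)|$ in the plain case, and $S_N=1$ in the normalized case. Almost surely there is a finite $K$ such that, for all $N$,*

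$$\sum_{k<N}D_k\le K N^\varepsilon S_N^6\Big(1+\sum_{k<N}(e_k+|u_k|)\Big).$$

Under the conditions of (i), a remedy that is annealed to zero cannot preserve time-averaged semantic entropy in a run whose error vanishes. For GRPO with rare label flips, $\lambda\approx Gq$. The long-run diversity is then at most a constant times $\text{error}^{1-\varepsilon}/q$ in the absence of intervention.

Taking $r\equiv1$ gives a statement with no condition on the run. Any tame responsive policy, trained by (1) with gradient-clipped GRPO on fair coin-flip rewards and $u_k=0$, has $\mathbb E\sum_{k<N}D_k=O(N^\varepsilon)$.

### 3.4 Sharpness

**Theorem 2 (each term is attained).** *Use the plain optimizer with $m=1$ and $\beta=0$. There are fixed one-parameter policies with bounded scores, satisfying Assumptions 1 and 2, for which the following hold for every $N$. The constant $c>0$ depends only on $a$.*

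1. *For every rule with $\lambda>0$, with no errors and no intervention, $\mathbb E\sum_{k<N}D_k\ge c\min\{N,\,B/(\lambda\eta^2)\}$.*
2. *For every such rule and every $\rho\in(0,1]$, with no errors and a replay term of size $|u_k|\le\rho$, we have $\frac1N\mathbb E\sum_{k<N}D_k\ge c\min\{1,\,B\rho/(\lambda\eta)\}$.*
3. *For REINFORCE without intervention and $B\ge256\eta$, a suitable $\mu$ gives $e_k\le16\eta/B$ and $\frac1N\mathbb E\sum_{k<N}D_k\ge1/5$.*

*In each case the lower bound comes entirely from disagreement between correct responses.*

Say that a rule *penalizes failures* if it has three properties. Correct responses get nonnegative weights. Incorrect responses get nonpositive weights. In every group containing both kinds, some incorrect response gets weight at most $-1/a$. GRPO and the leave-one-out baseline with an exact verifier are examples, for a suitable $a$.

**Theorem 3 (converse).** *Let $G\ge2$, and let the rule penalize failures and have $\lambda=0$. There is a two-parameter policy with bounded scores, satisfying Assumptions 1 and 2, together with an initialization and a constant $c>0$, with the following property. Under the plain optimizer with $\beta=0$ and $u_k=0$, for all $\eta,m,B$,*

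$$e_k\to0\ \text{ almost surely},\qquad\mathbb E\sum_{k<N}e_k=O(\log N),\qquad H^+(\theta_k)\ge c\ \text{ for all }k .$$

*The same holds for exact gradient ascent on the expected reward.*

Consider plain updates without momentum or intervention, under a rule that penalizes failures. Corollary 1 and Theorem 3 show that vanishing error forces time-averaged semantic collapse in every tame responsive policy with bounded scores **if and only if** $\lambda>0$.

## 4 PROOF STRATEGY

**Overview.** Apart from errors and intervention, the parameters follow a martingale. A diverse policy lies near a hypersurface on which two responses are equally likely, and sampling pushes it across that hypersurface. A martingale spends little time crossing a hyperplane. We must show that the curved and singular hypersurfaces of a network behave almost as well.

**Step 1. Straightening the ties.** Log-probability ratios may have unbounded gradients. We replace them by finitely many globally Lipschitz functions that detect the same crossings.

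**Step 2. Compensating for curvature.** Curvature can turn mean-zero noise into a restoring force. We approximate each function from Step 1 by a difference of convex functions with subpolynomial Lipschitz constants. This limits the total effect of that force.

**Step 3. Closing the budget.** The resulting convex potential grows in proportion to cumulative diversity. It cannot grow faster than the parameter displacement, whose martingale part has the size of the square root of cumulative diversity. Comparing these rates gives (2).

## 5 CONCLUSION

Finite sampling erodes diversity across tame responsive architectures when solved groups continue to generate noise. For the optimizers considered here, we have identified the price of resisting it, up to constants and subpolynomial factors.

The constant in (2) may be very large, so the theorem describes scaling and gives no numerical prediction for short runs. It concerns training prompts, with one on-policy update per batch. Adam and length-dependent weights enter only as interventions. For GRPO with an exact verifier, Theorem 3 shows that any explanation of collapse must use further properties of the model.

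# Appendix

## A Complete Analysis of the Diversity Budget

Appendix A.1 states the cited tools and verifies responsiveness. Appendices A.2 and A.3 contain the deterministic constructions. Appendix A.4 estimates a single update, and Appendix A.5 proves Theorem 1 and its corollary.

### A.1 Notation and Tools

The constants $c,C>0$ may change between lines and have only the dependencies allowed in the statement being proved. We write $\mathbb E_k$ and $\operatorname{Var}_k$ for moments conditional on the history before step $k$. We use two published results.

**Fact A** (Kurdyka & Parusiński, 2006, Proposition 1.4; Parusiński & Rainer, 2023, Section 2.E and Theorem 2.14). For each $n$ there is $M\ge1$ with the following property. Every definable family of subsets of $\mathbb R^n$ splits into finitely many definable families of cells. Any two points of a cell are joined inside it by a path of length at most $M$ times their distance. A cell of dimension less than $n$ is the graph of an $M$-Lipschitz definable map over a subset of a proper coordinate subspace, in orthogonal coordinates fixed for its family.

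**Fact B** (Gromov's inequality; Parusiński & Rainer, 2023, Corollary 2.5). Let $(f_t)$ be a definable family of 1-Lipschitz functions on $\mathbb R^d$, and let $p\ge1$. There is a definable family of nonempty closed sets $Z_t$ of dimension less than $d$ such that $f_t$ is $C^p$ off $Z_t$. Its partial derivatives of order $p$ are bounded there by $C\operatorname{dist}(\cdot,Z_t)^{1-p}$, uniformly in $t$.

To obtain this form of Fact B, apply the cited corollary on the dense open set where $f_t$ is $C^1$, and add the complement of that set to $Z_t$.

**Proposition 1.** *Suppose responses are generated token by token, up to an end token or a maximal length $L$. Suppose the logits after a prefix $w$ are $Uh(w)+f(w)$. Here $U$ is a trainable matrix, $h$ and $f$ depend only on the prompt, the prefix and the other parameters, and $0<h_0\le|h|\le h_1$. Then Assumption 2 holds. An output bias is the case $h\equiv1$.*

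*Proof.* Fix $\theta$ and $x$, and write $\pi(w)$ for the probability of a prefix. Splitting at the first token where two responses differ gives

$$D_x=\sum_w\sum_{j\ne j'}\pi(wj)\pi(wj').$$

Hence some $w$ and $j\ne j'$ satisfy $\pi(wj),\pi(wj')\ge cD_x$.

The $U$-block of the score is

$$T(y)=\sum_t\big(\mathbf 1_{y_t}-\pi(\cdot\mid y_{<t})\big)h(y_{<t})^\top .$$

Its terms are martingale differences, and $|T|\le2Lh_1$. Its conditional means given $wj$ and $wj'$ therefore differ by $(\mathbf 1_j-\mathbf 1_{j'})h(w)^\top$, which has norm at least $\sqrt2h_0$.

Given one of these two prefixes, the conditional mean of $|T(Y)-T(y^*)|$ is thus at least $h_0/\sqrt2$. This variable is at most $4Lh_1$, so it is at least $h_0/2$ with conditional probability at least $c$. One of the finitely many responses in this event has probability at least $cD_x$. ∎

### A.2 Approximation by Differences of Convex Functions

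A function $V$ *controls* $f$ if $V+f$ and $V-f$ are convex. In that case $V+tf$ is convex for all $|t|\le1$. Define the seminorm

$$\|f\|_{\rm DC}=\inf\{\operatorname{Lip}f+\operatorname{Lip}V:\ V\text{ controls }f\}.$$

It is unchanged by translations and by the rescaling $f\mapsto\Delta f(\cdot/\Delta)$, for any $\Delta>0$. It is at most $2\operatorname{Lip}f$ when $f$ is convex or concave. It is finite for smooth compactly supported $f$, since a large multiple of $\sqrt{1+|\cdot|^2}$ is a control.

We need the standard composition inequality

$$\|F(f_1,\dots,f_n)\|_{\rm DC}\le\|F\|_{\rm DC}\sum_i\|f_i\|_{\rm DC}. \tag{3}$$

To verify it, let $V_i$ control $f_i$, let $V_F$ control $F$, and put $L=\operatorname{Lip}F+\operatorname{Lip}V_F$. Each of $V_F\pm F$ is a supremum of affine functions whose linear coefficients lie in $[-L,L]$. Hence $(V_F\pm F)(f_1,\dots,f_n)+L\sum_iV_i$ is a supremum of convex functions. So $V_F(f_1,\dots,f_n)+L\sum_iV_i$ controls the composition. Adding the Lipschitz constants gives (3).

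**Proposition 2.** *Consider a definable family of functions on $\mathbb R^d$ with a common Lipschitz constant. For every $\varepsilon>0$ there is $C$ with the following property. For every member $f$, every ball of radius $R$ and every $0<\delta\le R$, some $\tilde f:\mathbb R^d\to\mathbb R$ satisfies $|\tilde f-f|\le\delta$ on the ball and $\|\tilde f\|_{\rm DC}\le C(R/\delta)^\varepsilon$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Translations and rescalings can be added as parameters of the family. We may therefore assume that $f$ is 1-Lipschitz and the ball is the unit ball. It suffices to achieve error $C\delta$. Fix an integer $p>\max(1,2/\varepsilon)$, and take $Z$ from Fact B.

*Coordinates near the singular set.* By Fact A, $Z$ is covered by boundedly many graphs $\{\omega_i=0\}$, where

$$\omega_i(\theta)=\mathbf e_i\cdot\theta-g_i(P_i\theta).$$

Here $\mathbf e_i$ is a fixed unit vector, $P_i$ is the projection onto $\mathbf e_i^\perp$, and $g_i$ is $M$-Lipschitz. The definable formula $\inf_{w'}[g_i(w')+M|w-w'|]$ extends $g_i$ to all $w\in\mathbf e_i^\perp$. Empty cells are assigned $g_i=0$, and we add one further graph with $g_i=0$.

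Put $\omega=\min_i|\omega_i|$. Then $\omega\le1$ on the unit ball, and $\operatorname{dist}(\cdot,Z)\ge\omega/(M+1)$. Define

$$h_{i,t}(\theta)=f\big(P_i\theta+(g_i(P_i\theta)+t)\mathbf e_i\big).$$

This is 1-Lipschitz in $t$ and equals $f(\theta)$ at $t=\omega_i(\theta)$. As functions of $P_i\theta$, the $g_i$ and $h_{i,t}$ form definable, uniformly Lipschitz families in dimension $d-1$.

*Local interpolants.* Let $n=\lceil8(M+1)\delta^{-1/p}\rceil$. For each scale $\varrho\in\{\delta,2\delta,4\delta,\dots\}\cap(0,1]$, divide $[-2\varrho,2\varrho]$ into $4n$ intervals of length $\Delta=\varrho/n$. For such an interval $I=[t_0,t_0+\Delta]$, let $t_j=t_0+j\Delta/p$ for $0\le j<p$.

Let $L_0,\dots,L_{p-1}$ be the Lagrange polynomials for the nodes $j/p$. Fix a smooth compactly supported function $\Theta$ that equals $\sum_{j=1}^{p-1}w_jL_j(w_0)$ on $[-1,2]\times[-1,1]^{p-1}$. For each triple $(i,\varrho,I)$, set

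$$Q=h_{i,t_0}+\Delta\,\Theta\Big(\frac{\omega_i-t_0}\Delta,\ \frac{h_{i,t_1}-h_{i,t_0}}\Delta,\ \dots,\ \frac{h_{i,t_{p-1}}-h_{i,t_0}}\Delta\Big).$$

Since $\Theta$ is bounded, there is $C_1$ such that everywhere

$$|Q-f|\le\operatorname{dist}(\omega_i,I)+C_1\Delta. \tag{4}$$

Call $\theta$ *good* for this triple if $\operatorname{dist}(\omega_i(\theta),I)\le\Delta$ and $\omega(\theta)\ge\varrho/2$. At a good point, $Q(\theta)$ is the Lagrange interpolant of $t\mapsto h_{i,t}(\theta)$, evaluated at $\omega_i(\theta)$. The segment involved lies within $2\Delta$ of $\theta$, hence at distance at least $\varrho/(4(M+1))$ from $Z$. The interpolation remainder and Fact B give

$$|Q(\theta)-f(\theta)|\le C\Delta^p\varrho^{1-p}\le C\delta. \tag{5}$$

*Gluing.* Consider the following candidate functions, over all indices $i$ and all triples:

$$h_{i,0}+|\omega_i|,\qquad Q+(1+C_1)\big[\operatorname{dist}(\omega_i,I)+(\varrho-\omega)_+\big].$$

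A candidate of the first kind lies between $f$ and $f+2|\omega_i|$. A candidate of the second kind is at least $f-C\delta$ everywhere. At good points this follows from (5). At other points the bracket is at least $\max\{\Delta,\operatorname{dist}(\omega_i,I)\}$, so it follows from (4).

At every point of the unit ball, some candidate is at most $f+C\delta$. If $\omega<\delta$, use the first kind. Otherwise choose $\varrho\le\omega<2\varrho$, an index with $|\omega_i|=\omega$, and an interval containing $\omega_i$. The point is then good and the bracket vanishes.

Thus the minimum of the candidates is within $C\delta$ of $f$ on the unit ball. There are at most $Cn\log(2/\delta)\le C\delta^{-\varepsilon/2}$ candidates.

*Induction step.* Each candidate is an outer function applied to boundedly many inner functions. The inner functions are linear, or have the form $g_i\circ P_i$ or $h_{i,t}$. By (3) and scale invariance, the outer function has seminorm at most $C$.

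The induction hypothesis approximates each nonlinear inner function within $\delta$ on the unit ball, with seminorm at most $C\delta^{-\varepsilon/2}$. After substitution, each candidate has changed by at most $C\delta$ on the ball and has seminorm at most $C\delta^{-\varepsilon/2}$. The minimum of any number of coordinates is concave and 1-Lipschitz. By (3), the minimum of the new candidates has seminorm at most $C\delta^{-\varepsilon}$. ∎

### A.3 Straightening a Log-Probability Ratio

Fix a prompt and two responses $y,y'$. Put

$$z(\theta)=\log\frac{\pi_\theta(y'\mid x)}{\pi_\theta(y\mid x)},\qquad\zeta(\theta)=s_\theta(x,y')-s_\theta(x,y),\qquad\mathbf n=\zeta/|\zeta|.$$

**Proposition 3.** *Suppose Assumption 1 holds, and let $\alpha,\gamma\in(0,1]$. There are a constant $C$ and finitely many definable 2-Lipschitz functions on $\mathbb R^d$ with the following property. Whenever $|\zeta(\theta)|\ge\gamma$, one of these functions, $\ell$, satisfies $|\ell(\theta)|\le C|z(\theta)|$ and*

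$$|\ell(X+w)-\ell(X)-\mathbf n(\theta)\cdot w|\le\alpha|w|\qquad\text{for all }X,w\in\mathbb R^d. \tag{6}$$

*Proof.* Take $M$ from Fact A in dimension $d+1$, and let $\kappa=\alpha/(4M)$. For each $\mathbf e$ in a finite $\kappa$-net of the unit sphere, decompose the definable set

$$\Big\{\Big(\theta,\frac{z(\theta)}{\kappa\gamma}\Big):\ |\zeta(\theta)|\ge\gamma,\ |\mathbf n(\theta)-\mathbf e|\le\kappa\Big\}$$

into cells. Let $P\subset\mathbb R^d$ be the projection of one cell. These projections cover $\{|\zeta|\ge\gamma\}$.

Along a unit-speed path in the cell, the chain rule gives $|\zeta\cdot\dot\theta|\le\kappa\gamma$ almost everywhere. Hence $|\mathbf n\cdot\dot\theta|\le\kappa$ and $|\mathbf e\cdot\dot\theta|\le2\kappa$. Integrating along the path provided by Fact A gives, for $\theta,\theta'\in P$,

$$|\mathbf e\cdot(\theta-\theta')|\le\frac\alpha2|\theta-\theta'|+C|z(\theta)|+C|z(\theta')|,\qquad C=2M/\gamma. \tag{7}$$

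Define

$$\ell(X)=\sup_{\theta'\in P}\Big[\mathbf e\cdot(X-\theta')-\frac\alpha2|X-\theta'|-C|z(\theta')|\Big].$$

For $\theta\in P$, inequality (7) gives $\ell(\theta)\le C|z(\theta)|$. The choice $\theta'=\theta$ gives $\ell(\theta)\ge-C|z(\theta)|$.

The function $\ell(X)-\mathbf e\cdot X$ is a supremum of $\alpha/2$-Lipschitz functions and is finite on $P$. It is therefore finite and $\alpha/2$-Lipschitz everywhere. Since $|\mathbf n(\theta)-\mathbf e|\le\alpha/2$ on $P$, inequality (6) follows. ∎

### A.4 Moments of a Finite-Sample Update

In this subsection the hypotheses of Theorem 1 hold and $k<\tau$. Set

$$\xi'_k=\xi_k-u_k,\qquad q_k=e_k+\mathbb E_k|u_k|,\qquad Q_k=\frac{\lambda D_k}B+q_k.$$

Couple a micro-batch gradient $g$ with a *neutral* gradient $g^\circ$. The neutral gradient uses the same prompts and responses, with weights that are copies of $A^\circ$ drawn independently of them. The actual gradient uses these same weights on every group that is entirely correct. Therefore

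$$\Pr\nolimits_k(g\ne g^\circ)\le mGe_k. \tag{8}$$

**Proposition 4.** *We have $|\xi_k|\le2aS$, $\ |\mathbb E_k\xi_k|\le CSq_k$ and $\ \mathbb E_k|\xi_k-\mathbb E_k\xi_k|^2\le CS^2Q_k$.*

*Proof.* For both optimizers, $\Phi_k(g)$ and $\Phi_k(g^\circ)$ have norm at most $aS$. We claim that

$$\mathbb E_k\Phi_k(g^\circ)=0,\qquad\mathbb E_k|\Phi_k(g^\circ)|^2\le CS^2\lambda D_k. \tag{9}$$

In the plain case, the neutral weights are independent of the mean-zero scores. For independent responses $Y,Y'$ to a prompt $x$,

$$\mathbb E|s(x,Y)|^2=\tfrac12\mathbb E|s(x,Y)-s(x,Y')|^2\le2S^2D_x.$$

Together with $\mathbb E(A^\circ_i)^2\le a^2\lambda$, this gives (9).

In the normalized case, $g^\circ$ is symmetric and $\Phi_k$ is odd, so the mean vanishes. The weights of each group sum to zero. Hence $g^\circ\ne0$ requires a group with nonzero weights and two distinct responses. This has probability at most $mG\lambda D_k$, which again gives (9).

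By (8) and (9), $|\mathbb E_k\Phi_k(g)|\le CSe_k$ and $\mathbb E_k|\Phi_k(g)|^2\le CS^2(\lambda D_k+e_k)$. Averaging $B$ independent copies divides the variance by $B$. Finally, $\mathbb E_k|u_k|^2\le a\,\mathbb E_k|u_k|$. ∎

Now put $\alpha=\varphi\gamma/(2amG)$. Let $\mathcal L$ be the finite collection of functions that Proposition 3 provides for all prompts and all pairs of responses.

**Proposition 5.** *If $D_k\ge1/N$, there is $\ell\in\mathcal L$ with $|\ell(\theta_k)|\le C\log(2N)$ and the following property. Let the point $X$ and the continuous function $f$ be determined before step $k$. If $|f-\ell|\le\alpha\eta/(4B)$ on the closed ball of radius $aS\eta$ about $X$, then*

$$\operatorname{Var}_kf(X+\eta\xi'_k)\ge\frac{\eta^2}B\,(c\lambda D_k-Ce_k). \tag{10}$$

*Proof.* Choose $x$ with $\mu(x)D_x\ge D_k/|\mathcal X|$, and take $y^*,y'$ from Assumption 2. Their log-ratio satisfies $|z(\theta_k)|\le\log(N|\mathcal X|/\gamma)$. Let $\ell$ and $\mathbf n=\mathbf n(\theta_k)$ be given by Proposition 3. Fix a position $j$ with $\Pr(|A^\circ_j|\ge1/a)\ge\lambda/(aG)$.

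Consider two configurations of the prompts and responses in a micro-batch.

- In configuration I, the first group consists of $G$ copies of $y^*$ on prompt $x$. Every other group consists of copies of a fixed most likely response to a fixed most likely prompt.
- Configuration II is the same, except that response $j$ of the first group is $y'$.

Each configuration has probability at least $c\mu(x)D_x\ge cD_k$.

Fix neutral weights whose entry at position $j$ of the first group has absolute value at least $1/a$. The two resulting gradients satisfy $g_{\rm II}-g_{\rm I}=t\mathbf n$ with $|t|\ge\gamma/(amG)$. Their images differ by $w=\Phi_k(g_{\rm II})-\Phi_k(g_{\rm I})$, and

$$|\mathbf n\cdot w|-\alpha|w|\ge\alpha. \tag{11}$$

Indeed, in the plain case $w=t\mathbf n$, with $|t|\ge2\alpha$ and $\alpha\le1/2$. In the normalized case $g_{\rm I}=0$, so $|\mathbf n\cdot w|\ge2\alpha$ and $|w|\le1$.

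By (6) and (11), translating the argument of $\ell$ by $\eta w/B$ changes its value by at least $\alpha\eta/B$. The change has the same sign at every base point. Define

$$F(g)=\mathbb E_kf\Big(X+\frac\eta B\Big[\Phi_k(g)+\sum_{i\ge2}\Phi_k(g_k^{(i)})\Big]\Big).$$

It follows that $|F(g_{\rm II})-F(g_{\rm I})|\ge\alpha\eta/(2B)$.

At least one of these two values is at distance at least $\alpha\eta/(4B)$ from $\mathbb E_kF(g_k^{(1)})$. Integrating over the weights, $F(g^\circ)$ deviates from that number by this amount with probability at least $c\lambda D_k$. By (8),

$$\operatorname{Var}_kF(g_k^{(1)})\ge\Big(\frac{\alpha\eta}{4B}\Big)^2(c\lambda D_k-mGe_k).$$

After centering, the variables $F(g_k^{(i)})$ are the projections of $f(X+\eta\xi'_k)$ onto the mean-zero functions of the separate micro-batches. These $B$ subspaces of $L^2$ are orthogonal. Bessel's inequality gives (10). ∎

### A.5 Proof of the Budget

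*Proof of Theorem 1.* We allow any initial momentum with $|v_0|\le2aS$, so that the result can later be applied from intermediate times. Let $T=N\wedge\tau$ and

$$X_k=\theta_k+\frac{\eta\beta}{1-\beta}v_k.$$

Then $X_{k+1}=X_k+\eta\xi_k$, and $|X_k-\theta_k|\le CS$ for $k\le T$. For $k<T$, the ball of radius $2aS\eta$ about $X_k$ lies in the ball of radius $2aS\eta N$ about $X_0$.

*The potential.* Put $\varepsilon'=\min(\varepsilon,1)/5$. Apply Proposition 2 on the larger ball to each $\ell\in\mathcal L$, with accuracy $\alpha\eta/(4B)$. We obtain approximants $f_\ell$ and controls $V_\ell$ with

$$\operatorname{Lip}f_\ell+\operatorname{Lip}V_\ell\le\Lambda:=C(NBS)^{\varepsilon'},\qquad\Lambda\ge1.$$

Choose $W=CS\log(2N)\ge1$ with a sufficiently large constant. Whenever Proposition 5 selects $\ell$ at a step $k<T$, both $f_\ell(X_k)$ and $f_\ell(X_{k+1})$ then lie in $[-W,W]$.

Let $\chi(t)=t^2/(2W)$ on this interval, and $\chi(t)=|t|-W/2$ outside it. This function is convex, with $|\chi'|\le1$. Define

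$$\Psi=\sum_{\ell\in\mathcal L}(\chi\circ f_\ell+V_\ell),\qquad\operatorname{Lip}\Psi\le C\Lambda.$$

*Growth in one step.* Fix $k<T$ and $\ell\in\mathcal L$. Write $t=f_\ell(X_k)$ and $t'=f_\ell(X_{k+1})$. The function $U=\chi'(t)f_\ell+V_\ell$ is convex and $\Lambda$-Lipschitz. The corresponding summand of $\Psi$ increases by

$$\big[U(X_{k+1})-U(X_k)\big]+\big[\chi(t')-\chi(t)-\chi'(t)(t'-t)\big].$$

By Jensen's inequality and Proposition 4, the first bracket has conditional mean at least $-C\Lambda S\eta q_k$. The second bracket is nonnegative. For the selected $\ell$ it equals $(t'-t)^2/(2W)$, so its conditional mean is at least $\operatorname{Var}_kf_\ell(X_{k+1})/(2W)$.

The intervention changes $f_\ell(X_{k+1})$ by at most $\Lambda\eta|u_k|$. Hence

$$\operatorname{Var}_kf_\ell(X_{k+1})\ge\tfrac12\operatorname{Var}_kf_\ell(X_k+\eta\xi'_k)-a\Lambda^2\eta^2q_k.$$

Combining these estimates with (10) gives

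$$\mathbb E_k\Psi(X_{k+1})-\Psi(X_k)\ge\frac{c\eta^2}W\Big(Q_k-\frac1N\Big)-C\Lambda^2S\eta\,q_k. \tag{12}$$

This also holds when $D_k<1/N$, because then $Q_k-1/N\le q_k$.

*Total growth.* Let $\mathcal Q=\mathbb E\sum_{k<T}Q_k$ and $\mathcal E=\mathbb E\sum_{k<T}q_k$. Split the displacement into its martingale part and its drift. Proposition 4 gives

$$\mathbb E[\Psi(X_T)-\Psi(X_0)]\le C\Lambda\,\mathbb E|X_T-X_0|\le C\Lambda S\eta\big(\sqrt{\mathcal Q}+\mathcal E\big).$$

Summing (12) therefore yields

$$\mathcal Q\le1+K\big(\sqrt{\mathcal Q}+\mathcal E\big),\qquad K=CW\Lambda^2S/\eta.$$

Since $K\sqrt{\mathcal Q}\le(K^2+\mathcal Q)/2$, we obtain $\mathcal Q\le2+K^2+2K\mathcal E$. Our choice of $\varepsilon'$ gives

$$1\le\eta K\le(\eta K)^2\le CS^5(NB)^\varepsilon.$$

Finally, $\lambda D_k\le BQ_k$ and $\mathcal E=\mathbb E\sum_{k<T}(e_k+|u_k|)$. This proves (2). ∎

*Proof of Corollary 1.* (i) Divide time into windows of length $n$. Apply (2) conditionally at the start of each window, with all sums stopped at $\tau$. In each window, the realized left side of (2) minus its realized right side is bounded and has nonpositive conditional mean. The strong law for bounded martingale differences gives, almost surely on $\{\tau=\infty\}$ and for every $n$,

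$$\lambda\bar D\le CS^5(nB)^\varepsilon\frac B\eta\Big(\frac1{\eta n}+\bar q\Big).$$

If $\bar q=0$, let $n\to\infty$. Otherwise take $n=\lceil(1+a)/(\eta\bar q)\rceil$ and use $\bar q\le1+a$.

For the entropy bound, first consider a prompt with error at most $1/2$. Two independent correct responses differ with probability at most $4D_x$. The conditional mass outside the largest semantic class is therefore at most $4D_x$, and the entropy is at most $CD_x^{1-\varepsilon}$. For any other prompt, the entropy is at most $2\log|\mathcal Y(x)|$ times its error. Jensen's inequality over prompts and steps finishes the proof of (i).

(ii) Let $N,S,R\ge1$ be powers of two with $R\le2(2+a)N$. Stop at the first $k$ for which $\sum_{j<k}(e_j+|u_j|)>R$ or, in the plain case, a score at $\theta_k$ exceeds $S$ in norm. The stopped sum of $e_j+|u_j|$ is at most $R+1+a$. Theorem 1 with $\varepsilon/2$, together with Markov's inequality, gives

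$$\Pr\Big(\sum_{k<N\wedge\tau}D_k>N^\varepsilon S^6R\Big)\le\frac{C'}{N^{\varepsilon/2}S},$$

where $C'$ may also depend on $\lambda,\eta,B$. These bounds are summable over the triples, so almost surely only finitely many triples are exceptional.

For a general $N$, round $N$, $S_N$ and $1+\sum_{k<N}(e_k+|u_k|)$ up to powers of two. The associated stopping time is at least the original $N$. The exceptional triples are absorbed into $K$. ∎

## B Sharpness and Counterexamples

Write $\sigma$ for the logistic function.

### B.1 Attaining the Three Terms

*Proof of Theorem 2.* Take one prompt with responses $j\in\{0,1\}$, both correct. Let $\Pr(j=1)=p=\sigma(b)$ and $b_0=0$. The score is $j-p$, so Assumptions 1 and 2 hold. With $t=2p-1=\tanh(b/2)$, the diversity on this prompt is

$$d(b)=2p(1-p)=\frac1{1+\cosh b}=\frac{1-t^2}2.$$

The batch gradient has mean zero and variance at most $a^2\lambda d(b)/(2B)$.

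*Part 1.* Without intervention, $\mathbb Eb_k^2\le a^2\lambda\eta^2k/(4B)$. Since $d(b)\ge1/2-b^2/8$, we have $\mathbb ED_k\ge1/4$ for $k\le8B/(a^2\lambda\eta^2)$.

*Part 2.* Replay both responses with weight $\rho$, so that

$$u=\rho\,\frac{d}{db}\big[\log p+\log(1-p)\big]=-\rho t.$$

Using $bt\ge2t^2$ and $\eta\rho\le1$, we get

$$\mathbb E_kb_{k+1}^2\le b_k^2-3\eta\rho(1-2D_k)+\frac{a^2\lambda\eta^2}{2B}D_k.$$

Summing over $k$ and using $b_N^2\ge0=b_0^2$ gives

$$\frac1N\mathbb E\sum_{k<N}D_k\ge\frac{3\rho}{6\rho+a^2\lambda\eta/(2B)}.$$

*Part 3.* Add a second prompt with probability $\rho=16\eta/B\le1/16$. Its response consists of two independent tokens with the same logit $b$, and is correct when the tokens differ. Flipping one token of a most likely response verifies Assumption 2. The error is at most $\rho$.

The expected reward is $1-\rho+\rho d(b)$. The REINFORCE increment $\Delta$ therefore satisfies

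$$|\Delta|\le2,\qquad\mathbb E_k\Delta=\eta\rho\,d'(b),\qquad\mathbb E_k\Delta^2\le\eta^2d(b)(\rho^2+1/B).$$

The last bound uses $|d'|\le d\le1$ and the fact that the score has second moment at most $d(b)$ on either prompt.

Taylor's theorem gives $\cosh(b+\Delta)\le\cosh b+\Delta\sinh b+4\Delta^2\cosh b$. Also $d'(b)\sinh b=-(1-2d(b))$ and $d(b)\cosh b\le1$. Hence

$$\mathbb E_k\cosh b_{k+1}-\cosh b_k\le-\eta\rho\big(1-2d(b_k)\big)+4\eta^2(\rho^2+1/B).$$

Since $\cosh b_N\ge\cosh b_0$, the time average of $\mathbb E[1-2d(b_k)]$ is at most $4\eta\rho+4\eta/(B\rho)\le1/2$. The first prompt thus contributes at least $(1-\rho)/4>1/5$ to the average diversity. ∎

### B.2 Diversity without Noise on Solved Groups

*Proof of Theorem 3.* Take one prompt with responses $(j,r)\in\{0,1\}^2$. The bit $j$ is the semantic class and $r$ is correctness. The two bits are independent, with

$$\Pr(j=1)=p=\sigma(b),\qquad\Pr(r=1)=R=\sigma\big(w-h(b)\big),\qquad h(b)=\kappa\sqrt{1+b^2}. \tag{13}$$

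The score in the coordinates $(b,w)$ is $\big(j-p-h'(b)(r-R),\ r-R\big)$. It is bounded, and the scores of distinct responses are at distance at least one. Assumptions 1 and 2 follow.

Set $\kappa=4a^2G$ and $b^*=1+a(1+\kappa)$. Start from any $|b_0|\le1$ and $w_0=h(b^*)$. A group contributes the gradient $(Z-h'(b)P,\ P)$, where

$$P=\frac1G\sum_iA_i(r_i-R)\in[0,a],\qquad Z=\frac1G\sum_iA_i(j_i-p)\in[-a,a].$$

When $R\ge1/2$, we have $|Z|\le\kappa P/2$ in each of the three possible cases.

- If all responses are correct, then $P=Z=0$, because $\lambda=0$.
- If all are incorrect, then $P=\frac RG\sum_i|A_i|\ge|Z|/2$.
- Otherwise $P\ge1/(2aG)$, while $|Z|\le a$.

For $|b|\ge1$, the derivative $h'(b)$ has the sign of $b$ and absolute value at least $\kappa/2$. The update of $b$ then points toward zero or vanishes. Its size is always at most $a(1+\kappa)$, and $w$ never decreases. By induction, $|b_k|\le b^*$ and $R_k\ge1/2$ for all $k$. The distribution of classes among correct responses is $(p,1-p)$, so $H^+(\theta_k)\ge c$.

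A group contains both kinds of response with probability at least $e_k/2$. It contains a failure with probability at most $Ge_k$. Therefore

$$c\eta e_k\le\mathbb E_k(w_{k+1}-w_k)\le C\eta e_k,\qquad0\le w_{k+1}-w_k\le a. \tag{14}$$

Since $e_k\le C\exp(-w_k)$, the upper bounds give $\mathbb E\exp(w_N)\le C(1+N)$. Jensen's inequality and the lower bound in (14) then give $\mathbb E\sum_{k<N}e_k=O(\log N)$.

If the monotone sequence $w_k$ were bounded with positive probability, this expected sum would grow linearly. Hence $w_k\to\infty$ and $e_k\to0$ almost surely. For the exact gradient, the same argument applies with $Z=0$ and $P=R(1-R)$. ∎

**Remark 1 (sampling is the cause).** Take $\kappa=0$ and $w_0=0$ in (13). The exact gradient never moves $b$, so it preserves the semantic distribution perfectly. Sampled REINFORCE at a constant learning rate satisfies (14), so its expected total error is $O(\log N)$. Theorem 1 then gives $\mathbb E\sum_{k<N}D_k=O(N^\varepsilon)$.

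With Robbins–Monro step sizes, however, $b_k$ is an $L^2$-bounded martingale and has a finite limit. Both classes then survive, so the tabular theorem of Anonymous (2027) does not extend to this shared-parameter policy.

**Remark 2 (smoothness cannot replace tameness).** Give two correct responses the logit difference $b-w+\sin(4\pi w)/(2\pi)$. Its derivatives of all orders are bounded, and $b$ is a trainable output bias. Run REINFORCE from $(0,0)$ with $\eta=G=m=B=1$ and $\beta=0$. Whenever $b=w\in\frac12\mathbb Z$, the logit difference is zero and its gradient is $(1,1)$. Every step is therefore $\pm(\frac12,\frac12)$, and $D_k=1/2$ forever, with no errors or intervention.

**Remark 3 (time averages are necessary).** Consider REINFORCE without intervention in the one-prompt model of Appendix B.1. The logit is a martingale with increments of size at most one. It cannot converge to a finite limit, because its conditional variance is bounded below on compact sets. It therefore oscillates and returns to $[-1,1]$ infinitely often, almost surely. Thus diversity reappears infinitely often, although Corollary 1 shows that it does so on a vanishing fraction of the steps.
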